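# Two Perturbations Are Enough: The Sample Complexity of Robust MDPs with a Fixed Set of Mismatches

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator may differ from the real system in one of a few known ways. We study how many simulator samples are needed to learn a policy that is robust to all of them. Consider a Markov decision process with horizon $H$, $D$ states per layer, $S=DH$ states and $A$ actions. For perturbation sets that do not vary with the model, Li et al. (2022) give the bound $\widetilde O(SADH^4/\epsilon^2)$. They remove the factor $D$ when the perturbation is chosen separately at each state-action pair. We show that the full bound is necessary, up to logarithms, when the opponent has only **two** perturbations to choose from. We also determine the dependence on their total variation radius $u$. For small $\epsilon$, the minimax sample complexity is

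$$\widetilde\Theta\left(\frac{SAH^3}{\epsilon^2}\Big(1+D\min\{uH,(uH)^3\}\Big)\right).$$

Robustness is therefore statistically free up to the radius $D^{-1/3}/H$, and no further. The plug-in Nash equilibrium solver does not attain this rate, and can lose a factor $D^{1/3}$.

## 1 Introduction

A policy trained in a simulator must cope with the simulator's errors. Robust Markov decision processes (RMDPs) model these errors as an opponent who perturbs the transitions. Most statistical results concern rectangular sets, where the opponent chooses separately at each state or state-action pair. However, a mismatch often has a single cause, such as a component that is miscalibrated in one of two directions. The opponent then makes one choice for the whole system.

Li et al. (2022) cover such coupled perturbations through a zero-sum game. They estimate the kernel and pass it to a Nash equilibrium (NE) solver. If the perturbation set is $\lambda$-Lipschitz in the kernel, their method uses $\widetilde O((1+\lambda)^2SADH^4/\epsilon^2)$ samples. They compare this with the non-robust lower bound of order $SAH^3/\epsilon^2$, and ask whether the constraint can force a larger one.

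For rectangular total variation and $\chi^2$ balls, the extra factor of the number of states has since been removed (Shi et al. 2023). The published generative-model lower bounds that we know of are linear in $SA$. One might therefore expect the factor $D$ to be unnecessary, at least when the opponent has few choices. We show that it is necessary even then.

**Our Contributions.** We study a fixed, known set of perturbations, which is the case $\lambda=0$. Write $w=uH$.

- With two perturbations, every adaptive learner needs $\widetilde\Omega(SADH^3\min\{w,w^3\}/\epsilon^2)$ samples (Theorem 1). For constant $u$, this closes the gap of $HD$ left by Li et al. at $\lambda=0$. The bound also holds for a line segment of perturbations.
- We give a matching algorithm for any bounded number of perturbations (Theorem 2).
- For $w\le1$, the plug-in NE solver pays $w^2$ where the optimal rate has $w^3$ (Theorem 3).

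## 2 Problem Formulation

Throughout, $c$ and $C$ are positive universal constants that may change between occurrences, and $D_0$ is a sufficiently large universal constant.

### 2.1 Markov Decision Process (MDP)

There are $H$ layers of $D$ states, followed by a terminal state. Smaller layers are padded with unreachable states. We put $S=DH$. There are $A\ge2$ actions, an initial state $s_0$, and known rewards $r(s,a)\in[0,1]$. A *kernel* $P$ assigns to each pair $(s,a)$ a distribution on the next layer.

A *history* is a sequence $x_h=(s_1,\dots,s_h)$ with $s_1=s_0$. A deterministic policy maps histories to actions. A general policy is a mixture of deterministic ones. By Kuhn's theorem, this includes all behavioural strategies. We write $V^\pi(P)$ for the expected total reward.

### 2.2 Robust MDP with a Fixed Perturbation Set

A *perturbation* $\sigma$ assigns to each $(s,a)$ a vector on the next layer whose entries sum to zero. Its *radius* is $\max_{s,a}\frac12\|\sigma(s,a)\|_1$.

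The learner knows a set $U$ of $K$ perturbations of radius at most $u\in(0,1]$. We put $w=uH$. The unknown kernel $P$ is *admissible*, meaning that $P+\sigma$ is a kernel for every $\sigma\in U$. Define

$$\widetilde V^\pi=\min_{\sigma\in U}V^\pi(P+\sigma),\qquad Err(\pi)=\max_{\pi'}\widetilde V^{\pi'}-\widetilde V^\pi .$$

A query $(s,a)$ returns an independent sample from $P(s,a)$. Queries may be adaptive. A learner is *$(\epsilon,\delta)$-correct* if, for every admissible $P$, its output satisfies $Err\le\epsilon$ with probability at least $1-\delta$.

### 2.3 A Simple Case for Intuition

Let the opponent choose $\theta=\pm1$. Two states $b=\pm1$ are reached with probabilities proportional to $2+x+\theta b$, where $x$ is an unknown parameter of the simulator. At state $b$, the agent can take payoff $0$ or a risky payoff $\frac12-\theta b$. The risky payoff contributes

$$(2+x+\theta b)\big(\tfrac12-\theta b\big)=(1-\theta^2)+\tfrac x2-\theta b\big(\tfrac32+x\big).\tag{1}$$

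Taking the risk at both states earns $x$ for either $\theta$. Averaging over $\theta$ shows that nothing beats $\max\{x,0\}$.

The robust value thus has a kink in a single transition probability. With many such states, the value of an action becomes the $\ell_1$ norm of a hidden vector of dimension about $D$. Comparing such norms is almost as expensive as learning the vectors.

## 3 Methodology

We first build the hard game, then describe the algorithm, and then state the guarantees.

### 3.1 A Two-player Zero-sum Game with Two Opponent Moves

Assume $D\ge D_0$. Put $\ell=1+\lceil\log_AD\rceil$ and assume $H\ge8\ell$. Set

$$k=\lfloor D/8\rfloor,\quad H_0=\lfloor H/4\rfloor,\quad M=\lfloor H_0/\ell\rfloor,\quad \rho=\min\{u,1/H\}.$$

We define $\sigma_\theta$ for all $\theta\in[-1,1]$ and take $U=\{\sigma_{-1},\sigma_1\}$.

**Lanes and sinks.** Every layer contains a good sink, a bad sink, and three lanes $y_0,y_+,y_-$. Under every action, each of these moves to its own copy in the next layer, with one exception. At depths $H_0+2,\dots,2H_0+1$, lane $y_b$ with $b=\pm1$ moves to each sink with probability $\rho/2$, and otherwise stays. At these transitions, $\sigma_\theta$ transfers mass $\theta b\rho/2$ from the good sink to the bad sink.

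Let $\omega=1-(1-\rho)^{H_0}$ and $W=H_0\omega/2$. Then $\rho H_0/2\le\omega\le\rho H_0\le1/4$, so $W\asymp\rho H^2$.

Rewards are paid only in the last $H_0$ layers. They are $1$ in the good sink, $0$ in the bad sink, $\frac12$ in $y_0$, and $\frac12+\frac{\omega}{4(1-\omega)}$ in $y_\pm$. A lane entered by depth $H_0+2$ therefore has value

$$V(y_0)=H_0/2,\qquad V(y_b)=H_0/2+W\big(\tfrac12-\theta b\big).\tag{2}$$

**Blocks.** There are $M$ consecutive blocks of $\ell$ layers, the first rooted at $s_0$. Each block is a deterministic tree of depth $\ell-1$ with $k$ leaves, in which the agent selects a leaf. Surplus actions duplicate other actions. The $kA$ leaf-action pairs are the block's *arms*.

An arm leads either to the next root or to one of the block's $4k$ *probes* $(j,t,b)\in[k]\times\{\pm1\}^2$. After the last block, $y_0$ serves as the next root. At probe $(j,t,b)$, one *risky* action leads to $y_b$ and all other actions lead to $y_0$. Each layer has at most $5k+5\le D$ states.

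**Hidden parameters.** Fix $\kappa\in(0,1]$. Each arm has its own vector $z\in[-1,1]^k$ and the following transition probabilities.

| | probe $(j,t,b)$ | next root |
|---|---|---|
| $P$ | $(2u+\rho\kappa tz_j)/(8k)$ | $1-u$ |
| $P+\sigma_\theta$ | $\rho(2+\kappa tz_j+\theta b)/(8k)$ | $1-\rho$ |

Both rows are distributions. Their difference does not depend on $z$, and has radius at most $(u-\rho)+\rho/4\le u$. All transitions not mentioned are unperturbed. When $w\le1$, we have $\sigma_\theta=\theta\sigma_1$.

### 3.2 Method for Finite Perturbation Sets

For a prior $\mu$ on $U$, write

$$F_\mu(\pi)=\mathbb E_{\sigma\sim\mu}V^\pi(P+\sigma),\qquad\bar\sigma=\mathbb E_\mu\sigma .$$

The algorithm learns a best response to each prior on a grid, and mixes these responses using fresh data.

Given the empirical kernel $\widehat P$, we compute a reference value $f$ backwards, starting from $f=0$ at the terminal state. For $s$ at depth $h$, let

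$$q(s,a)=\operatorname{clip}_{[0,H-h+1]}\big(r(s,a)+(\widehat P+\bar\sigma)(s,a)\cdot f\big),$$

$$f(s)=\max_aq(s,a),\qquad g(s,a)=f(s)-q(s,a)\ge0.$$

The *greedy* policy always takes an action with $g=0$. For an admissible kernel $Q$, define

$$Y_\sigma=\sum_{h=1}^H(\sigma-\bar\sigma)(s_h,a_h)\cdot f,\qquad J_Q(\pi)=\mathbb E_{\sigma\sim\mu}\,\mathbb E^\pi_{Q+\sigma}\Big[Y_\sigma-\sum_{h=1}^Hg(s_h,a_h)\Big].\tag{3}$$

A deterministic maximizer of $J_Q$ is *canonical* if it is greedy at every history that has probability zero in (3). One exists, since changing actions at such histories does not change $J_Q$.

Let $\mathcal M$ be the set of priors whose weights are multiples of $1/\lceil8KH/\epsilon\rceil$.

**Algorithm 1.**

1. Draw $N$ samples per pair to form $\widehat P$. Replace each row by a nearest admissible row in Hellinger distance, obtaining $\widetilde P$.
2. If $w>1/4$, return a maximin policy for $\widetilde P$.
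3. For each $\mu\in\mathcal M$, compute $f$ and $g$. If $\epsilon\ge64w^2H$, let $\pi_\mu$ be greedy. Otherwise let $\pi_\mu$ be a canonical maximizer of $J_{\widetilde P}$.
4. Draw $N$ fresh samples per pair, and estimate every $V^{\pi_\mu}(P+\sigma)$ as in Lemma 7.
5. Return a mixture of the $\pi_\mu$ that is maximin for the estimated payoff matrix.

### 3.3 Theoretical Analysis

**Theorem 1 (lower bound).** *Let $D\ge D_0$, $A\ge2$, $H\ge8\ell$ and $u\in(0,1]$. Suppose that*

$$0<\epsilon\le \frac{c\,H\min\{1,w^2\}}{\ell\ln D}.\tag{4}$$

*For the rewards and the two perturbations of Section 3.1, every $(\epsilon,1/4)$-correct learner makes at least*

$$c\,\frac{SAH^3}{\epsilon^2}\cdot\frac{D\min\{w,w^3\}}{\ell^3\ln D}$$

*queries in expectation on some admissible kernel. That kernel has a deterministic Markov optimal robust policy.*

The last sentence means that the bound also holds for learners who compete only with deterministic Markov policies.

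The proof, in Appendix B.1, has three steps. We express the robust value through the $\ell_1$ norms of the selected arms. We then hide one arm of larger norm in each block, using moment matching. Finally we show that a good policy identifies half of these arms.

**Theorem 2 (upper bound).** *Let $\epsilon\in(0,H]$, $\delta\in(0,1)$ and $\iota=\ln(KSAH/(\epsilon\delta))$. Algorithm 1 makes at most $2SAN$ queries, and is $(\epsilon,\delta)$-correct if*

$$N\ge \frac{CH^3\iota}{\epsilon^2}\Big(K+D\min\{w,w^3\}\Big).$$

*If $\epsilon\ge64w^2H$, the term containing $D$ can be omitted.*

The proof is in Appendix B.2. The cube arises as follows. A best response accumulates expected gap $\sum g=O(w^2H)$ from the start, and $O(wH)$ from any history. The variance that multiplies $D$ is of the order of their product, $w^3H^2$.

Combining the theorems with the non-robust lower bound, which is recalled at the end of Appendix B.1, gives the minimax rate.

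**Corollary 1.** *Fix $K\ge2$ and $\delta=1/4$, and let $D,A,H,u$ be as in Theorem 1. In the range (4), the minimax sample complexity over sets of at most $K$ perturbations of radius at most $u$ is*

$$\widetilde\Theta\Big(\frac{SAH^3}{\epsilon^2}\big(1+D\min\{w,w^3\}\big)\Big).$$

*For $64w^2H\le\epsilon\le cH/\ell$, it is $\widetilde\Theta(SAH^3/\epsilon^2)$.*

## 4 Cases and Extensions

### 4.1 One Scalar Parameter

Theorem 1 also holds for the convex set $\{\sigma_\theta:\theta\in[-1,1]\}$. Indeed, equation (6) in Appendix B.1 shows that every policy's value is concave in $\theta$. Its minimum is attained at an endpoint, so all robust values are unchanged.

### 4.2 Games with a Pure Equilibrium

The main theorem of Li et al. assumes a solver that returns a pure NE, whereas our opponent mixes. One more perturbation removes this difference.

**Corollary 2.** *For $u=1$, Theorem 1 holds with three perturbations and hard instances that all have a pure NE.*

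The proof is in Appendix B.1. Thus the order $SADH^4/\epsilon^2$ is necessary, up to logarithms, under their equilibrium assumption too.

### 4.3 The Plug-in NE Solver

The plug-in solver returns the agent's strategy in an exact, possibly mixed, NE of the game with kernel $\widehat P$.

**Theorem 3.** *Let $D\ge D_0$, $H\ge16$ and $w\le1$. There is an instance with two perturbations of radius at most $u$ such that, for every $N\ge CS\ln S$, the following holds with probability at least $3/4$. The kernel $\widehat P$ is admissible, and every plug-in solution $\widehat\pi$ satisfies*

$$Err(\widehat\pi)\ge c\,w\sqrt{DH^3/N}.$$

The proof is in Appendix B.3. The solver accepts the risks that look favourable in the sample, and then hedges them using the same biased frequencies.

At $w=D^{-1/3}$ and small $\epsilon$, it still fails with $cD^{1/3}H^3/\epsilon^2$ samples per pair. Algorithm 1 succeeds with $\widetilde O(H^3/\epsilon^2)$.

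## 5 Discussions

**Rectangularity.** Suppose the opponent may choose between $\sigma_1(s,a)$ and $\sigma_{-1}(s,a)$ separately at every pair. This is a fixed pair-wise set, for which Li et al. give $\widetilde O(SAH^4/\epsilon^2)$. For constant $u$, shrinking this exponentially large set to two points makes learning harder by a factor $\widetilde\Omega(D)$.

**Total variation.** Their bound for total variation balls contains a term of order $uDH^4/\epsilon^2$ per pair. The rates of Shi et al. (2023) for the full rectangular ball, in the discounted setting, have no such term. For $u\ge1/H$, it is nevertheless the correct worst-case term for two-point subsets of the ball.

**Evaluation and selection.** For $w\le1/4$, Lemma 7 evaluates any given policy under two perturbations with $\widetilde O(H^2/\epsilon^2)$ samples per pair. The factor $D$ is a cost of selecting the policy.

**Scope.** Algorithm 1 is not claimed to be computationally efficient, and it returns a mixture of history-dependent policies. We do not determine the optimal rate for deterministic outputs at small $w$, or the optimal dependence on a growing $K$. For $w\le1$, the two accuracy ranges of Corollary 1 are separated by a polylogarithmic factor.

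## 6 Related Work

Rectangular RMDPs go back to Iyengar (2005) and Nilim and El Ghaoui (2005). Generative-model lower bounds for rectangular sets appear in Yang, Zhang and Zhang (2022), Shi et al. (2023), and Yang, Chen and Chi (2026). Wiesemann, Kuhn and Rustem (2013) study the computational hardness of coupled sets, and Steimle, Kaufman and Denton (2021) study planning with finitely many known models. The closest work is Li et al. (2022), whose formulation we use.

Quadratic dependence on the number of states is known in other settings. In reward-free exploration, one data set must serve every reward function (Jin et al. 2020). In latent MDPs, unknown components must be learned from unlabelled trajectories (Kwon et al. 2021). Here there is one known reward function, and both environments are known translates of a kernel that can be sampled directly.

Several of our tools are borrowed. Moment matching for the $\ell_1$ norm comes from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Jiao, Han and Weissman (2018) apply it to discrete distributions. Trees of arms appear in Domingues et al. (2021). The total variance method follows Azar, Munos and Kappen (2013), and the use of reference values follows Sidford et al. (2018). Chen et al. (2017) reduce robust optimization to best responses against priors.

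## 7 Conclusion

A choice between two known mismatches can make policy learning as expensive as the general bound of Li et al. at $\lambda=0$. Below the radius $1/H$, the additional cost decreases cubically, and it becomes negligible below $D^{-1/3}/H$. Attaining this rate requires more than solving the empirical game.

## Appendix A: Lemmas

### A.1 Lemmas for the lower bound

We use Lemma 1 of Cai and Low (2011). For every even $L>0$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $L$, whose absolute means $m_i=\int|x|\,d\nu_i$ satisfy $m_1-m_0=2\Delta$. Here $\Delta$ is the error of the best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree $L$. By Bernstein's theorem, $\Delta\ge c/L$.

Take $L$ to be the smallest even integer with $2^L\ge32k$, and put $\phi(z)=\|z\|_1/k$.

**Lemma 1.** *There are priors $\Lambda_0,\Lambda_1$ on $[-1,1]^k$ with the following properties.*

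1. *Under $\Lambda_i$, we have $|\phi(z)-m_i|\le\Delta/8$ almost surely.*
2. *If $N_0\le kLu/(e\rho^2\kappa^2)$, the laws of $N_0$ samples from one arm under the two priors are within $1/16$ in total variation.*

*Proof.* First use the priors $\nu_i^{\otimes k}$. Condition on which samples are probes, and on their labels $(j,b)$. The law of this information does not depend on $z$.

Let $n_j\sim\mathrm{Bin}(N_0,u/k)$ count the samples with label $j$. Given $z$, their signs $t$ are independent with mean $\gamma z_j$, where $\gamma=\rho\kappa/(2u)$. After averaging over $z_j$, their density relative to uniform signs is

$$\sum_{I\subseteq[n_j]}\gamma^{|I|}\Big(\int x^{|I|}d\nu_i\Big)\prod_{l\in I}t_l .$$

The terms with $|I|\le L$ agree for $i=0,1$. By Cauchy–Schwarz and Parseval, the total variation distance $\tau_j$ between these two laws satisfies $\tau_j^2\le\sum_{d>L}\binom{n_j}d\gamma^{2d}$. Since $\mathbb E\binom{n_j}d=\binom{N_0}d(u/k)^d$,

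$$\mathbb E\tau_j^2\le\sum_{d>L}\Big(\frac{eN_0u\gamma^2}{kd}\Big)^d\le\sum_{d>L}4^{-d}\le4^{-L}.$$

Different labels $j$ are conditionally independent, so the total distance is at most $k2^{-L}\le1/32$.

Now condition each prior on $|\phi-m_i|\le\Delta/8$. By Chebyshev's inequality, each discarded event has probability at most $16/(k\Delta^2)$. This is at most $1/64$ for $D\ge D_0$. The distance therefore grows by at most $1/32$. ∎

**Lemma 2.** *Consider $M$ blocks of $n\ge16$ arms. Let $N_0\ge0$ be an integer, and suppose the laws of $N_0$ samples from one arm under priors $\Lambda_0,\Lambda_1$ are within $1/16$ in total variation. In block $m$, draw a uniformly chosen arm $I_m$ from $\Lambda_1$ and the other arms from $\Lambda_0$, all independently. If an adaptive algorithm guesses at least half of the $I_m$ with probability at least $3/4$, its expected number of queries satisfies $T\ge3Mn(N_0+1)/256$.*

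*Proof.* Put $T_0=n(N_0+1)/16$ and fix $m$. Let $\mathbb P_i$ be the law given $I_m=i$. Let $\mathbb P_0$ be the law in which all arms of block $m$ come from $\Lambda_0$.

Let $E_i$ be the event that, using at most $T_0$ queries to block $m$, the algorithm either requests sample number $N_0+1$ of arm $i$ or stops with guess $i$ for this block. This event is determined by the first $N_0$ samples of arm $i$, the sample sequences of the other arms, and the algorithm's randomness. Hence $\mathbb P_i(E_i)\le\mathbb P_0(E_i)+1/16$.

At most $1+n/16$ of the events $E_i$ occur in any run. Therefore $\frac1n\sum_i\mathbb P_i(E_i)\le3/16$.

If $T_m$ counts the queries to block $m$, the guess for that block is right with probability at most $3/16+\mathbb ET_m/T_0$. Averaging over $m$ gives $3/8\le3/16+T/(MT_0)$. ∎

### A.2 Lemmas for the upper bound

Fix a deterministic policy $\pi$. For a history $x$ ending in $s$, and a function $G$ on histories, write $R_x=R(s,\pi(x))$ and $R_xG=\sum_{s'}R_x(s')G(xs')$. Variances $\mathrm{Var}_{R_x}G$ are defined likewise.

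Two kernels are *$\eta$-close* if all corresponding rows $p,p'$ satisfy $\sum_i(\sqrt{p_i}-\sqrt{p'_i})^2\le\eta/4$.

**Lemma 3.** *(a) For such rows and any vector $G$ with entries in $[0,B]$, we have $|(p-p')\cdot G|\le\sqrt{\eta\mathrm{Var}_{p'}G}+\eta B$.*

*(b) With probability at least $1-\delta/3$, the kernels $P$ and $\widetilde P$ are $\eta$-close for $\eta=CD\iota/N$.*

*Proof.* For (a), centre $G$ at $p'\cdot G$, and write

$$p_i-p_i'=2\sqrt{p_i'}\big(\sqrt{p_i}-\sqrt{p_i'}\big)+\big(\sqrt{p_i}-\sqrt{p_i'}\big)^2.$$

Apply Cauchy–Schwarz to the first term, and bound the centred entries by $B$ in the second.

For (b), Bernstein's inequality and a union bound give $|\widehat p_i-p_i|\le\sqrt{p_iv}+v$ for all entries, where $v=C\iota/N$. If $p_i\ge v$, dividing by $\sqrt{p_i}$ gives $|\sqrt{\widehat p_i}-\sqrt{p_i}|\le2\sqrt v$. If $p_i<v$, then $\widehat p_i\le3v$ and the same bound holds. Sum the squares over each row. The true row is admissible, so the projection at most doubles the Hellinger distance to it. ∎

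**Lemma 4.** *Let $R,Q$ be kernels whose difference has radius at most $u$. Let $G$ take values in $[0,B]$, and let $\psi\ge0$. Suppose that at every nonterminal history,*

$$G(x)\ge R_xG-\psi(x),\qquad \psi(x)\le\sqrt{\eta\mathrm{Var}_{Q_x}G}+\eta B .$$

*Then*

$$\Psi:=\mathbb E_R\sum_h\psi(x_h)\le2\sqrt{H\eta B\,(2G(s_0)+wB)}+4H\eta B.\tag{5}$$

*Proof.* We have

$$G(x)^2-(R_xG)^2\le2B\,(G(x)-R_xG)_+\le2B\,(G(x)-R_xG+\psi(x)).$$

Telescoping gives

$$\mathbb E_R\sum_h\mathrm{Var}_{R_{x_h}}G\le\mathbb E_RG(x_{H+1})^2+2B\big(G(s_0)-\mathbb E_RG(x_{H+1})+\Psi\big)\le2B(G(s_0)+\Psi).$$

Also, $\mathrm{Var}_{Q_x}G\le Q_x(G-R_xG)^2\le\mathrm{Var}_{R_x}G+uB^2$. By Cauchy–Schwarz,

$$\Psi\le\sqrt{H\eta B(2G(s_0)+wB)}+\sqrt{2H\eta B\Psi}+H\eta B.$$

The middle term is at most $\Psi/2+H\eta B$. Rearranging proves (5). ∎

**Lemma 5.** *Let $Q,Q'$ be admissible and $\eta$-close, and let $\sigma\in U\cup\{0\}$.*

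*(a) Assign nonnegative costs to histories. Let $G(x)$ be the expected remaining cost under $Q+\sigma$, including the cost at $x$, and suppose $G\le B$ everywhere. Then the expected total costs under $Q+\sigma$ and $Q'+\sigma$ differ by at most the right side of (5).*

*(b) From any starting history, the trajectory laws under $Q+\sigma$ and $Q'+\sigma$ are within $7\sqrt{H\eta(1+w)}$ in total variation.*

*Proof.* By telescoping, the difference in (a) equals $\mathbb E_{Q'+\sigma}\sum_h(Q'-Q)_{x_h}G$. Apply Lemma 4 to the kernels $Q'+\sigma$ and $Q'$, with $\psi(x)=|(Q'-Q)_xG|$. Its first hypothesis holds because costs are nonnegative. Its second is Lemma 3(a).

For (b), let the only cost be the indicator of a set of complete trajectories, and take $B=1$. If $H\eta\le1$, the bound (5) is at most $(2\sqrt2+4)\sqrt{H\eta(1+w)}$. Otherwise the claim is trivial. Starting from a later history only shortens the horizon. ∎

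**Lemma 6.** *In the setting of Lemma 5, let $w\le1/4$. Let $Y$ be a function of the trajectory with $|Y|\le B$, and put $\Gamma_Q=\mathbb E_{Q+\sigma}Y-\mathbb E_QY$. Then*

$$|\Gamma_Q|\le2wB,\qquad|\Gamma_Q-\Gamma_{Q'}|\le64wB\sqrt{H\eta}.$$

*Proof.* Let $Y^Q(x)$ be the expectation of $Y$ when the process continues from $x$ under $Q$. Telescoping gives

$$\Gamma_Q=\mathbb E_{Q+\sigma}\sum_h\sigma_{x_h}Y^Q .$$

Each summand has absolute value at most $2uB$, which proves the first claim.

Put $\tau=8\sqrt{H\eta}$. Lemma 5(b) with the zero perturbation gives $\|Y^Q-Y^{Q'}\|_\infty\le2B\tau$. Replacing $Y^Q$ by $Y^{Q'}$ in the display therefore changes it by at most $4wB\tau$. By Lemma 5(b) again, replacing the outer law by that of $Q'+\sigma$ changes it by at most another $4wB\tau$. ∎

**Lemma 7.** *Let $w\le1/4$. One fresh sample per pair gives, for every deterministic $\pi$ and every $\sigma\in U$, an unbiased estimate of $V^\pi(P+\sigma)$ with absolute value at most $2H$.*

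*Proof.* Let $E$ be the kernel of point masses at the samples. Use

$$\sum_{x_{H+1}}\Big(\prod_{h=1}^H(E+\sigma)_{x_h}(s_{h+1})\Big)\sum_{h=1}^Hr(s_h,\pi(x_h)).$$

The factors in each product come from different layers. They are therefore independent, and the estimate is unbiased. Every row of $E+\sigma$ has $\ell_1$ norm at most $1+2u$. Hence the absolute value is at most $H(1+2u)^H\le He^{1/2}$. ∎

Algorithm 1 averages $N$ independent copies of this estimate.

## Appendix B: Proofs for Theorems

### B.1 Proof for Theorem 1

**Step 1: the robust value.** A deterministic policy reaches each root by a unique history. It thus selects an arm $i_m$ in each block, and indicators $\chi_m(j,t,b)$ of taking the risky action. Write $z^{m,i}$ for the vector of arm $i$ in block $m$, and abbreviate $x=\kappa tz^{m,i_m}_j$. By (1) and (2),

$$V^\pi(P+\sigma_\theta)=\frac{H_0}2+\frac{\rho W}{8k}\sum_{m=1}^M(1-\rho)^{m-1}\sum_{j,t,b}\chi_m(j,t,b)\Big[1-\theta^2+\frac x2-\theta b\Big(\frac32+x\Big)\Big].\tag{6}$$

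For a general policy, let $\alpha_m$ be the law of $i_m$. It depends only on the policy. Averaging (6) over $\theta=\pm1$ gives

$$\widetilde V^\pi\le\frac{H_0}2+\frac{\kappa\rho W}8\sum_m(1-\rho)^{m-1}\sum_i\alpha_m(i)\,\phi(z^{m,i}).\tag{7}$$

Equality holds for the deterministic Markov policy that selects given arms and takes the risk exactly when $tz_j^{m,i_m}>0$. Indeed, its terms containing $\theta b$ cancel in pairs. Selecting arms that maximize $\phi$ therefore gives an optimal robust policy.

**Step 2: the prior.** Set

$$\kappa=\frac{64\epsilon}{M\rho W\Delta}.$$

We have $M\asymp H/\ell$, $W\asymp\rho H^2$ and $\Delta\ge c/\ln D$. Hence (4) ensures $\kappa\le1$.

Draw the arms as in Lemma 2, using the priors of Lemma 1. Selecting the special arms shows that the optimal robust value is at least

$$v^\circ=\frac{H_0}2+\frac{\kappa\rho W}8\sum_m(1-\rho)^{m-1}\Big(m_1-\frac\Delta8\Big).$$

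**Step 3: decoding.** Given the learner's policy, guess in each block an arm maximizing $\alpha_m$.

In every block, $\sum_i\alpha_m(i)\phi(z^{m,i})\le m_1+\Delta/8$. In a wrongly guessed block, $\alpha_m(I_m)\le1/2$, so this bound decreases by $\Delta$. Also $3/4\le(1-\rho)^{m-1}\le1$. If more than half of the guesses are wrong, (7) gives

$$v^\circ-\widetilde V^\pi>\frac{\kappa\rho W}8\Big(\frac34\cdot\frac M2\,\Delta-\frac{M\Delta}4\Big)=\epsilon.\tag{8}$$

A correct learner thus guesses at least half of the special arms with probability at least $3/4$. Queries outside the arms carry no information. Apply Lemma 2 with $n=kA$ and $N_0=\lfloor kLu/(e\rho^2\kappa^2)\rfloor$ to get

$$T\ge c\,\frac{M^3k^2A\,uW^2L\Delta^2}{\epsilon^2}\ge c\,\frac{SAH^3}{\epsilon^2}\cdot\frac{D\,(uH)(\rho H)^2}{\ell^3\ln D}.$$

Finally, $(uH)(\rho H)^2=\min\{w,w^3\}$. The bound holds on average over the prior, and hence for some kernel. ∎

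**Proof for Corollary 2.** The transitions from $s_0$ are known, and $v^\circ\in[0,H_0]$ does not depend on the hidden vectors. Add a perturbation $\sigma^\circ$ that redirects every action at $s_0$ to the good sink with probability $v^\circ/H_0$, and to the bad sink otherwise.

Every policy has value $v^\circ$ against $\sigma^\circ$. The optimal policy of Step 1 has value at least $v^\circ$ against both other perturbations. That policy and $\sigma^\circ$ therefore form a pure NE of value $v^\circ$. Inequality (8) still holds, so Step 3 applies unchanged. ∎

**The non-robust term in Corollary 1.** This order is known, and we include the argument for completeness. Take $U=\{0\}$ and the same blocks. Let each arm have a bit $z$, equal to $1$ only for the special arm. The arm leads to the good and bad sinks with probabilities $(1\pm\kappa z)/(2H)$, and otherwise to the next root.

One sample has $\chi^2$ divergence $\kappa^2/H$ between $z=1$ and $z=0$. By Pinsker's inequality, Lemma 2 applies with $N_0=\lfloor H/(128\kappa^2)\rfloor$. Each wrongly guessed block loses at least $\frac34\cdot\frac12\cdot\frac{\kappa H_0}{2H}\ge\kappa/32$. For $\epsilon\le cH/\ell$, taking $\kappa=64\epsilon/M\le1$ gives $T\ge cSAH^3/(\ell^3\epsilon^2)$. ∎

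### B.2 Proof for Theorem 2

Work on the event of Lemma 3(b), with $\eta=CD\iota/N$.

Suppose first that $w>1/4$. Then $\epsilon<64w^2H$, so the term containing $D$ is present in $N$. By Lemma 5(b), for all policies and all $\sigma\in U$,

$$|V^\pi(P+\sigma)-V^\pi(\widetilde P+\sigma)|\le7H\sqrt{5wH\eta}\le\epsilon/2.$$

The last inequality uses $\min\{w,w^3\}\ge w/16$. This proves the theorem in this case.

Now let $w\le1/4$. In Steps 1–3 we fix $\mu\in\mathcal M$ and consider deterministic policies. Since $0\le f\le H$, we have $|(\sigma-\bar\sigma)(s,a)\cdot f|\le2uH$. Hence, on every trajectory,

$$|Y_\sigma|\le2wH,\qquad\mathbb E_{\sigma\sim\mu}Y_\sigma=0.\tag{9}$$

**Step 1: reduction to $J_P$.** Define the residual $d=r+(P+\bar\sigma)f-q$. At each pair $(s,a)$,

$$r+(P+\sigma)f-f(s)=d-g+(\sigma-\bar\sigma)f.\tag{10}$$

Summing along the trajectory and averaging over $\sigma$ gives

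$$F_\mu(\pi)=f(s_0)+J_P(\pi)+\mathbb E_{\sigma\sim\mu}\mathbb E^\pi_{P+\sigma}\sum_hd(s_h,a_h).$$

The number $r+(P+\bar\sigma)f$ lies in the clipping interval, so $|d|\le|(P-\widehat P)f|$. The values of $f$ on layer $h+1$ are independent of the samples drawn at layer $h$. Moreover, $\ln|\mathcal M|\le CK\iota$. By Bernstein's inequality, with probability at least $1-\delta/3$, all pairs and all $\mu\in\mathcal M$ satisfy

$$|d(s,a)|\le\sqrt{\eta_0\mathrm{Var}_{P(s,a)}f}+\eta_0H,\qquad\eta_0=CK\iota/N.$$

Apply Lemma 4 with $R=P+\sigma$, $Q=P$, $\psi=|d|$, $B=2H$ and

$$G(x_h)=f(s_h)+2uH(H+1-h).$$

Its first hypothesis follows from (10), because $r,g\ge0$. We obtain, for every $\pi$,

$$|F_\mu(\pi)-f(s_0)-J_P(\pi)|\le C\big(\sqrt{H^3\eta_0}+H^2\eta_0\big)\le\epsilon/16.\tag{11}$$

**Step 2: best responses have small gaps.** Let $Q$ be admissible. By (9), $\mathbb E_\mu\mathbb E_Q^\pi Y_\sigma=0$. The first claim of Lemma 6 then gives, for every $\pi$,

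$$\big|\mathbb E_\mu\mathbb E^\pi_{Q+\sigma}Y_\sigma\big|\le4w^2H.\tag{12}$$

Let $\pi$ be a canonical maximizer of $J_Q$. Let $G^\sigma(x)$ be its expected remaining sum of gaps $g$ from $x$ under $Q+\sigma$. Comparing $\pi$ with the greedy policy and using (12) gives

$$\mathbb E_\mu G^\sigma(s_0)\le8w^2H.\tag{13}$$

We claim that at every history $x$, some $\sigma\in U$ has $G^\sigma(x)\le4wH$.

- If $x$ has probability zero in (3), so do its extensions. Then $\pi$ is greedy from $x$ onwards, and $G^\sigma(x)=0$.
- Otherwise, switching to the greedy policy from $x$ onwards removes all remaining gaps, and changes each $Y_\sigma$ by at most $4wH$. If the claim failed, this would strictly increase $J_Q$.

Put $B_*=\max_{\sigma,x}G^\sigma(x)$. By telescoping, $G^\sigma(x)-G^{\sigma'}(x)$ is an expected sum of at most $H$ terms $(\sigma-\sigma')_{x_h}G^{\sigma'}$. Each has absolute value at most $2uB_*$. Thus $B_*\le4wH+2wB_*$, which gives

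$$G^\sigma(x)\le8wH\quad\text{for all }\sigma,x.\tag{14}$$

**Step 3: best responses transfer between models.** Let $Q'$ be admissible and $\eta$-close to $Q$, and keep the same $\pi$.

For the gap term of (3), use Lemma 5(a) with $B=8wH$ from (14), followed by Jensen's inequality and (13). For the term $Y_\sigma$, use (9) and the second claim of Lemma 6. Together these give

$$
\begin{aligned}
|J_Q(\pi)-J_{Q'}(\pi)|&\le2\sqrt{192\,w^3H^3\eta}+32wH^2\eta+128w^2\sqrt{H^3\eta}\\
&\le92\sqrt{w^3H^3\eta}+32wH^2\eta .
\end{aligned}\tag{15}
$$

Suppose $\epsilon<64w^2H$. The choice of $N$ gives $\eta\le c_1\epsilon^2/(w^3H^3)$, where $c_1$ is as small a constant as we wish. Then $wH^2\eta\le64c_1\epsilon$, so (15) is at most $\epsilon/16$.

Apply (15) once to $\pi_\mu$ with $Q=\widetilde P$, and once to a canonical maximizer of $J_P$ with $Q=P$. This yields

$$J_P(\pi_\mu)\ge\max_\pi J_P(\pi)-\epsilon/8.$$

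If instead $\epsilon\ge64w^2H$, the greedy policy satisfies the same inequality by (12), with no condition on $\eta$. In both cases, (11) gives

$$F_\mu(\pi_\mu)\ge\max_\pi F_\mu(\pi)-\epsilon/4.\tag{16}$$

**Step 4: mixing.** Let $\widetilde V^*$ be the optimal robust value. Every prior $\mu'$ is within $\epsilon/(8H)$ in $\ell_1$ distance of some $\mu\in\mathcal M$. Since $\max_\pi F_\mu(\pi)\ge\widetilde V^*$, inequality (16) gives $F_{\mu'}(\pi_\mu)\ge\widetilde V^*-3\epsilon/8$. By the minimax theorem, some mixture of the $\pi_\mu$ has robust value at least $\widetilde V^*-3\epsilon/8$.

The second batch of samples is independent of these policies. By Lemma 7 and Hoeffding's inequality, all $K|\mathcal M|$ estimated payoffs are accurate to $\epsilon/4$ with probability at least $1-\delta/3$. The returned mixture thus has error at most $3\epsilon/8+\epsilon/2<\epsilon$. The three failure probabilities sum to $\delta$. ∎

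### B.3 Proof for Theorem 3

**Step 1: the instance.** Use $k,H_0,\omega,W$ from Section 3.1 with $\rho=u$, so that $W\asymp wH$. Put $\gamma=w/2$ and $p=1/(8kH_0)$. The perturbations are $\sigma_\theta$ for $\theta=\pm1$.

The lanes now never leave under $P$. Under $P+\sigma_\theta$, at depths $H_0+2,\dots,2H_0+1$, lane $y_b$ leaves with probability $u$. It goes to the bad sink if $\theta b=1$, and to the good sink otherwise.

In the last $H_0$ layers, $y_0$ and $y_-$ pay $\frac12$, and $y_+$ pays $\frac12+\frac{\gamma\omega}{2(1-\omega)}$. The sinks pay as before. The lane values are

$$V(y_0)=H_0/2,\qquad V(y_+)=H_0/2+W(\gamma-\theta),\qquad V(y_-)=H_0/2+W\theta .$$

Replace the blocks by a chain of states at depths $1,\dots,H_0+1$. At each of the first $H_0$ chain states, one action leads

- to each of $k$ probes with probability $p(1+\theta\gamma)$;
- to $y_0$ with probability $kp(1-\theta\gamma)$;
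- to the next chain state with probability $1-2kp$.

The nominal probabilities are obtained by setting $\theta=0$. These rows have perturbation radius $kp\gamma\le u$. All other actions at these states lead to the bad sink.

Each probe offers a choice between $y_+$ and $y_0$. The last chain state offers a choice between $y_-$ and $y_0$.

**Step 2: the empirical equilibrium.** Let $p+\zeta_{hj}$ be the empirical frequency of probe $j$ from chain state $h$. Let $\xi_h$ and $\widehat\xi_h$ be the true and empirical probabilities of reaching chain state $h$ when the agent follows the chain. Neither depends on $\theta$.

Since $N\ge CS\ln S$, Chernoff's bound gives the following with probability at least $0.9$. All $|\zeta_{hj}|\le p/2$, and all empirical frequencies of exits to $y_0$ are within $kp/2$ of $kp$. On this event $\widehat P$ is admissible, and $\widehat\xi_h\ge5/8$.

A maximin policy for $\widehat P$ never leaves the chain for the bad sink, because continuing and then choosing $y_0$ is strictly better for both $\theta$. Let $\chi_{hj}$ and $\chi_0$ be its probabilities of choosing $y_+$ at a probe and $y_-$ at the end. Put $p'=p(1-\gamma^2)$. For $\theta=\pm1$,

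$$(p+\zeta+\theta\gamma p)(\gamma-\theta)=\gamma\zeta-\theta(p'+\zeta).$$

The empirical robust value is therefore

$$\frac{H_0}2+W\Big(\gamma\sum_{h,j}\widehat\xi_h\zeta_{hj}\chi_{hj}-|\widehat\beta|\Big),\qquad\widehat\beta=\sum_{h,j}\widehat\xi_h(p'+\zeta_{hj})\chi_{hj}-\widehat\xi_{H_0+1}\chi_0 .$$

Likewise, the true robust value is $H_0/2-W|\beta|$, where $\beta=\sum_{h,j}\xi_hp'\chi_{hj}-\xi_{H_0+1}\chi_0$. Hence $Err=W|\beta|$.

The sum in $\widehat\beta$ lies in $[0,3/16]$, so a suitable $\chi_0\in[0,1]$ always cancels it. Consequently, every plug-in solution has $\widehat\beta=0$, with $\chi_{hj}=1$ when $\zeta_{hj}>0$ and $\chi_{hj}=0$ when $\zeta_{hj}<0$. It follows that

$$|\beta|\ge\widehat\beta-\beta\ge\frac Z2-2X,\qquad Z=\sum_{h,j}(\zeta_{hj})_+,\quad X=\max_h|\widehat\xi_h-\xi_h|.$$

**Step 3: the size of the bias.** Since $Np\ge1$, Hölder's inequality and the binomial moments give

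$$\mathbb E(\zeta_{hj})_+=\tfrac12\mathbb E|\zeta_{hj}|\ge\frac{(\mathbb E\zeta_{hj}^2)^{3/2}}{2(\mathbb E\zeta_{hj}^4)^{1/2}}\ge c\sqrt{p/N}.$$

Thus $\mathbb EZ\ge c\sqrt{kH_0/N}$. Changing one of the $H_0N$ chain samples changes $Z$ by at most $1/N$. The Efron–Stein inequality gives $\mathrm{Var}\,Z\le H_0/N$.

The quantity $X$ is at most the sum of the absolute errors in the continuation probabilities. Hence $\mathbb EX\le H_0\sqrt{2kp/N}=\frac12\sqrt{H_0/N}$.

For $D\ge D_0$, the inequalities of Chebyshev and Markov now give $Z/2-2X\ge c\sqrt{DH/N}$ with probability at least $0.9$. With probability at least $0.8$, this event and that of Step 2 both hold. In that case,

$$Err(\widehat\pi)\ge c\,W\sqrt{DH/N}\ge c\,w\sqrt{DH^3/N}.\qquad∎$$
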